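# Cross-Learning with Changing Objectives: Instance-Wise Optimal Regret and Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz bandits with cross-learning, the model underlying performative prediction with changing objectives. The best known regret bound is $\tilde O(T^{(d+1)/(d+2)})$, where $d$ is the cross-context zooming dimension, and it requires the contexts to be fixed in advance. We improve it in two ways. First, we replace it by the *cross-context capacity*, a quantity that is never larger and can be polynomially smaller. Up to logarithms, the capacity is the local minimax regret for every context sequence and every reward function with some slack in the model's constraints. Second, we attain the capacity even when contexts from an arbitrarily rich class are chosen in response to past actions and binary rewards. In that setting the previous algorithm can have linear regret.

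## 1 Introduction

In performative prediction (Perdomo et al., 2020), deploying a model $\theta$ produces data from a distribution $\mathcal D(\theta)$. The distribution does not depend on the loss, so data gathered under one objective can be reused under another. Anonymous (2026) formalized this as a Lipschitz bandit with cross-learning. Their main theorem bounds the regret of the algorithm CL-Zooming by
$$C(\alpha\log T)^{\frac1{d+2}}L^{\frac d{d+2}}T^{\frac{d+1}{d+2}},\tag{1}$$
where $d$ is the cross-context zooming dimension and $\alpha$ its multiplier. They also show that the exponent is optimal in the worst case. We know of no sharper guarantee for this problem.

**The problem.** Bound (1) leaves two questions open. The dimension $d$ weighs a context seen once as heavily as a context seen half of the time, so what is the real difficulty of a given instance? Moreover, objectives are usually revised after looking at deployed models, which makes them depend on the data. Can the data still be reused?

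**Our contributions.**

- We define the **cross-context capacity** $\Phi$ and give an algorithm with regret $\tilde O(\Phi)$ (Theorem 1). The theorem implies (1). For a regularization weight that varies over time, it improves $T^{2/3}$ to $\sqrt T$ in dimension one.
- We prove a **matching lower bound around each instance** (Theorem 2).
- The upper bound holds against **adaptive contexts**, with no restriction on the size of the context set. There CL-Zooming has linear regret (Proposition 1).
- For performative prediction, we obtain the capacity bound with the sensitivity constant $\epsilon L_z$ in place of the full Lipschitz constant (Theorem 3).

## 2 Background and hypotheses

**Problem CBCL.** Let $\Theta=[0,1]^D$, let $\mathcal C$ be any set, and let $T\ge4$. In round $t$ the learner sees $c_t\in\mathcal C$, plays $\theta_t\in\Theta$, and observes a function $M_t:\mathcal C\to[0,1]$. Given the past, $M_t$ has a law $P_{\theta_t}$ with mean $m(\theta_t,\cdot)$. With $m^\star(c)=\max_\theta m(\theta,c)$ and $\Delta(\theta,c)=m^\star(c)-m(\theta,c)$, the regret is $R_T=\sum_t\Delta(\theta_t,c_t)$. All maps are assumed measurable.

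**Assumption 1.** Every $m(\cdot,c)$ is $L$-Lipschitz for the Euclidean norm, and $L$ is known.

**Adaptive contexts.** An *oblivious* adversary fixes $(c_t)$ in advance. A *$B$-adaptive* adversary knows the environment and the algorithm. It chooses $c_t$ after seeing all past actions and past signals $Y_s=\psi_s(M_s)\in\{1,\dots,B\}$, where it picks the map $\psi_s$ before $M_s$ is drawn. For $B=1$ it sees only the actions. For $B=2$ it can also see binary rewards.

**Earlier work.** Cross-learning is due to Balseiro et al. (2019), and zooming to Kleinberg et al. (2008). Slivkins (2014) discounts rare contexts in covering numbers, under a Lipschitz condition in the context that we do not make. Potfer and Perchet (2026) give instance-dependent bounds for a single context.

Reusing samples for data-dependent questions is the subject of adaptive data analysis (Dwork et al., 2015). Bassily et al. (2016) answer $k$ queries to accuracy $a$ with $\tilde O(\sqrt k/a^2)$ samples. In our algorithm this would only give the exponent $(d+3)/(d+4)$. We need the rate $\tilde O(\sqrt k/a+1/a^2)$. That rate is the subject of recent work by Gribelyuk et al. (2026), and we claim no novelty for it. We prove the variant we need as Lemma 1. Its proof borrows lazy updates from Hardt and Rothblum (2010), and the idea of charging only positive answers from Kaplan et al. (2021) and Cohen and Lyu (2023). Its reweighting step is in the spirit of dense model theorems (Reingold et al., 2008).

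**Notations.** We write $r_j=2^{-j}$ for $j\ge0$, and $N_\rho(A)$ for the $\rho$-packing number of $A$. For $S\subseteq[T]$,
$$\Theta_r(S)=\{\theta:\Delta(\theta,c_t)\le r\text{ for some }t\in S\}.$$
The letter $C$ denotes an absolute constant and $C_D$ a constant depending only on $D$. Both may change from line to line.

## 3 Continuous bandit with cross-learning

### 3.1 The Guarded Zooming algorithm

The algorithm reads its data only through *testers*. A tester holds a batch of samples. It receives queries $(q,y)$, where $q$ is a $[0,1]$-valued function of a sample with target value $\mu(q)$, and $y$ is a threshold. Its answer is *$a$-accurate* if "yes" implies $\mu(q)\ge y-a$ and "no" implies $\mu(q)\le y+a$. The *mean tester* compares the empirical mean of $q$ with $y$. The *guarded tester* is defined in Appendix D.1.

**Algorithm 1 (Guarded Zooming).** Fix an integer $\beta\ge64$ and let $n_j=\beta4^j$. Each active arm $x\in\Theta$ has a level $j$, and it *covers* $\theta$ if $L\|\theta-x\|\le r_j/2$. In round $t$:

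1. If no arm has level 0 and some action is uncovered, activate that action at level 0.
2. If some arm has level 0, play it. Otherwise go through $b=1,1-\frac1T,\dots,-\frac1T$. For each $b$ and each arm, send the arm's tester the query $M\mapsto M(c_t)$ with threshold $b-\frac58r_j$, where $j$ is the arm's level. Stop at the first "yes" and play that arm. If there is none, play any arm.
3. When an arm has been played $n_j$ times at level $j$, raise its level to $j+1$. Replace its tester by a new one holding these $n_j$ observations.

### 3.2 The cross-context capacity

The cross-context zooming dimension is at most $d$, with multiplier $\alpha$, if $N_{r/12}(\Theta_{Lr}([T]))\le\alpha r^{-d}$ for all $r\in(0,1]$. This condition asks us to explore the near-optimal actions of every round. We instead allow a round to be given up at price $r$.

**Definition 1.** The *cross-context capacity* of $m$ along $(c_t)$ is $\Phi=\max_{j\ge0}\varphi_{r_j}$, where
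$$\varphi_r=\min_{S\subseteq[T]}\Big\{r\,(T-|S|)+\frac{N_{r/4L}(\Theta_r(S))}{r}\Big\}.$$

The name reflects that $\varphi_r/r$ is, up to constants, the capacity of a flow network (Appendix B). For $L\ge1$, the choices $S=\emptyset$ and $S=[T]$ give $\Phi\le(\alpha L^d)^{1/(d+2)}T^{(d+1)/(d+2)}$. The gap between the two sides can be polynomial.

**Example 1 (varying regularization).** Let $L=1$ and $m(\theta,c)=\frac12-\frac{c\|\theta\|}{4\sqrt D}$. Let the contexts be $\frac1T,\frac2T,\dots,1$ in any order. For every admissible $(d,\alpha)$, bound (1) is at least of order $T^{(D+1)/(D+2)}$. The capacity is of order $T^{(D+1)/(D+3)}$ (Appendix D.4).

### 3.3 Upper bound on the regret of Guarded Zooming

**Theorem 1.** *Under Assumption 1, run Algorithm 1*

- *against an oblivious adversary, with mean testers and $\beta=\lceil128\log(2T^3)\rceil$; or*
- *against a $B$-adaptive adversary, with guarded testers and $\beta=\lceil C(\log^8T+B\log^3T)\rceil$.*

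*With probability at least $1-1/T$, along the realized contexts,*
$$R_T\le\beta+4\sum_{j:\,n_j\le T}\ \min_{S\subseteq[T]}\Big\{r_j(T-|S|)+\frac{\beta N_{r_j/4L}(\Theta_{r_j}(S))}{r_j}\Big\}\le C\beta\log(T)\,\Phi.\tag{2}$$
*On the same event, if $L\ge1$ and the cross-context zooming dimension is at most $d$ with multiplier $\alpha$, then*
$$R_T\le17(\alpha\beta)^{\frac1{d+2}}L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}.\tag{3}$$

For oblivious contexts, (3) recovers (1), including its logarithmic factor.

*Sketch of proof.* A tester is queried in every round, but it says "yes" only when its arm is played. A tester with $n$ samples is therefore replaced after $4n$ positive answers, which allows accuracy $\tilde O(n^{-1/2})$. So an arm that completes level $j$ has used $n_j$ rounds with gap at most $r_j$. Either it lies in $\Theta_{r_j}(S)$, or all those rounds lie outside $S$. The full proof is in Appendix A. □

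Adaptive contexts require both a new algorithm and some limit on the signal.

**Proposition 1.** *Let $D=1$.*

*(a) There are an environment and a 1-adaptive adversary for which CL-Zooming has $\mathbb E R_T\ge(1-o(1))T/200$.*

*(b) For every algorithm, there are an environment and a $2T$-adaptive adversary for which $\mathbb ER_T\ge T/4$.*

In case (a), Theorem 1 gives Algorithm 1 regret $\tilde O(T^{2/3})$.

### 3.4 Lower bound around each instance

**Theorem 2.** *Let $L\ge1$ and $T\ge T_0(D,L)$. Fix any context sequence, and any $m$ that is $L/2$-Lipschitz with values in $[\frac14,\frac34]$. Let $r$ be a scale at which $\Phi(m)$ is attained. For every algorithm, even one that knows $m$ and the context sequence, there is an $L$-Lipschitz $m'$ with*
$$\|m'-m\|_\infty\le3r,\qquad\Phi(m')\le C_D\Phi(m),\qquad\mathbb E_{m'}R_T\ge\Phi(m)/C_D.$$
*Here the coordinates $M_t(c)$ are independent Bernoulli variables, and $r^{D+1}\le C_DL^D/\sqrt T$.*

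Consider the instances $m'$ satisfying the first two conditions. By Theorems 1 and 2, their minimax regret lies between $\Phi(m)/C_D$ and $C_D\Phi(m)\log^2T$. In particular, reordering the contexts or revealing them in advance changes this local minimax regret by at most logarithmic factors.

*Sketch of proof.* A maximum flow assigns rounds to small cells of near-optimal actions, with at most $r^{-2}$ rounds per cell. We plant peaks at random according to this flow. The difficulty is that a cell might be explored for free in other contexts. If that were possible for many cells, the capacity at a finer scale would be much larger than $\Phi$. The full proof is in Appendix B. □

## 4 Contextual bandit with performative feedback

The learner now observes $Z_t\sim\mathcal D(\theta_t)$ and knows the losses $\ell_c(z,\theta)\in[0,1]$. We set $m(\theta,c)=1-\mathbb E_{Z\sim\mathcal D(\theta)}\ell_c(Z,\theta)$.

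**Assumption 2.** The map $\mathcal D$ is $\epsilon$-Lipschitz for the Wasserstein-1 distance. Each $\ell_c$ is $L_z$-Lipschitz in $z$ and $L_\theta$-Lipschitz in $\theta$, with $\epsilon L_z>0$.

Theorem 1 applies directly with $M_t(c)=1-\ell_c(Z_t,\theta_t)$ and $L=L_\theta+\epsilon L_z$. As observed by Jagadeesan et al. (2022), a sample can also be used to evaluate nearby models, which removes $L_\theta$.

**Theorem 3.** *Under Assumption 2, let $T\ge D+L_\theta+\epsilon L_z$, and define $\Phi$ with $L=\epsilon L_z$. Against any 1-adaptive adversary, a variant of Algorithm 1 satisfies $R_T\le(C\log T)^{D+9}\,\Phi$ with probability at least $1-1/T$.*

Under the hypothesis of Theorem 3 of Anonymous (2026), for each $r\le L$ the set $\Theta_r([T])$ is covered by $\alpha(L/r)^d$ bins of diameter at most $2r/L$. Hence
$$\Phi\le C_D\big(\sqrt T+\alpha^{\frac1{d+2}}(\epsilon L_z)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\big).$$
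For fixed $D$ and large $T$, their rate therefore extends, up to logarithms, to objectives chosen after seeing the deployed models.

## 5 Conclusion

The local difficulty of cross-learning is a trade-off between covering near-optimal actions and giving up rare contexts. Objectives that react to past deployments cost only logarithmic factors. We have not optimized these factors, and we do not claim that the dependence on $B$ is tight.

## A Proof of the upper bound (Theorem 1)

We use two lemmas, proved in Appendix D. We write $Pq=\int q\,dP$.

**Lemma 1.** *Let $a,\delta\in(0,1)$ and $k,Q\ge1$. Let $H$ be the least positive integer with $2^{-H}\le a/(7H)$, so that $H=O(\log(2/a))$. Put $\gamma=a/(7H)$ and $\Lambda=C\log(2Q/(a\delta))$. Let $X_i\sim P_i$ be independent samples, split into blocks $I_1,\dots,I_H$ of size*
$$n\ge24\Lambda^2\big(\sqrt H/\gamma^2+\sqrt k/\gamma\big).$$
*An analyst who sees only the answers asks queries adaptively, stopping after at most $Q$ queries or $k$ positive answers. Suppose every query satisfies $|\frac1n\sum_{i\in I_h}P_iq-\mu(q)|\le\gamma$ for all $h$. Then, with probability at least $1-\delta$, all answers of the guarded tester are $a$-accurate.*

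**Lemma 2.** *For $i\le n$, let $\psi_i$ be a $B$-valued map chosen from the past, let $X_i\sim P$ be independent of the past, and let $Y_i=\psi_i(X_i)$. Put $P_i=P(\cdot\mid\psi_i=Y_i)$. With probability at least $1-e^{-\Lambda}$, all $[0,1]$-valued $q$ satisfy*
$$\Big|\frac1n\sum_iP_iq-Pq\Big|\le4\sqrt{(B+\Lambda)/n}.$$

**The good event.** Let $\mathcal E$ be the event that the tester of every arm $x$ at every level $j\ge1$ is $r_j/8$-accurate, for the targets $m(x,c_t)$. Such a tester holds $n_{j-1}=\beta/(4r_j^2)\le T$ samples, so $r_j\ge4/\sqrt T\ge8/T$. We show that $\mathbb P(\mathcal E)\ge1-1/T$.

Number the batches by the time of their first sample. There are at most $T$ of them. Fix one, belonging to an arm $x$. Let $\mathcal H$ be the history up to its completion, including the signals of its samples but not their values. Until completion, each of these samples affects the process only through its signal. Given $\mathcal H$, they are therefore independent, with laws $P_i=P_x(\cdot\mid\psi_i=Y_i)$.

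In the oblivious case $P_i=P_x$. By Hoeffding's inequality, the mean tester errs on a given context with probability at most $2e^{-\beta/128}\le T^{-3}$. A union bound over batches and contexts concludes.

In the adaptive case, use the guarded tester with $a=r_j/8$, $k=n_j$, $Q=3T^2$ and $\delta=1/(2T^2)$. Then $H$ and $\Lambda$ are $O(\log T)$. Take blocks of size
$$n=\big\lceil24\Lambda^2(\sqrt H/\gamma^2+\sqrt k/\gamma)+16(B+\Lambda)/\gamma^2\big\rceil.$$
The batch is large enough, because
$$Hn\le Cr_j^{-2}\big(\log^6T+\sqrt\beta\log^4T+B\log^3T\big)\le\beta/(4r_j^2)$$
by the choice of $\beta$. Surplus samples are ignored.

Apply Lemma 2 to each block, padding an unfinished batch with dummy samples and constant signals. Except with probability $He^{-\Lambda}\le\delta$, the hypothesis of Lemma 1 holds for all $q$ with $\mu(q)=P_xq$. This event is determined by $\mathcal H$.

Given $\mathcal H$, the rest of the system (adversary, environment and other testers) depends on the batch only through the tester's answers. It is thus an analyst. It asks at most $T(T+2)\le Q$ queries. Each "yes" causes a play, so there are at most $k$ of them. Lemma 1 and a union bound over batches conclude.

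**Gap of the played arm.** On $\mathcal E$, an arm played at level $j$ has gap at most $r_j$. This is trivial for $j=0$. Otherwise all actions are covered in that round. Let $x$, of level $i$, cover an optimal action, so that $m(x,c_t)\ge m^\star(c_t)-r_i/2$. A "no" from $x$ implies $m(x,c_t)\le b-r_i/2$, hence $b\ge m^\star(c_t)$. So step 2 stops at some $b\ge m^\star(c_t)-1/T$. The arm that said "yes" has mean at least $b-\frac34r_j$. Its gap is at most $\frac34r_j+\frac1T\le r_j$.

**Counting arms.** At most one arm ends at level 0, and it contributes at most $\min(\beta,T)$ to the regret. Let $\mathcal A_j$ be the set of arms that end at level $j+1$. It is empty unless $n_j\le T$. Each of its arms contributes at most $\sum_{i\le j+1}n_ir_i\le4n_jr_j$.

Given two arms of $\mathcal A_j$, the later one was uncovered when it was activated, and the earlier one then had level at most $j+1$. They are therefore more than $r_j/(4L)$ apart.

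Fix $S\subseteq[T]$. An arm of $\mathcal A_j$ played at level $j$ in a round of $S$ lies in $\Theta_{r_j}(S)$. Every other arm of $\mathcal A_j$ uses $n_j$ rounds outside $S$. Hence
$$|\mathcal A_j|\le N_{r_j/4L}(\Theta_{r_j}(S))+(T-|S|)/n_j.\tag{4}$$
Multiplying by $4n_jr_j=4\beta/r_j$ and summing over $j$ gives the first inequality in (2). The second follows because the sum has $O(\log T)$ terms, each at most $\beta\Phi$, and $\Phi\ge1$.

For (3), let $\bar r=(\alpha\beta L^d/T)^{1/(d+2)}$. Take $S=\emptyset$ when $r_j\le\bar r$. Take $S=[T]$ otherwise, where the packing number is at most $\alpha(L/r_j)^d$. Each of the two geometric sums is at most $2\bar rT$. Finally, $\min(\beta,T)\le\bar rT$ because $\alpha,L\ge1$. □

## B Proof of the lower bound (Theorem 2)

In this appendix all constants may depend on $D$, and $\Phi=\Phi(m)$.

A dyadic $s\in(\frac1{2\sqrt T},\frac1{\sqrt T}]$ gives $\Phi\ge\min(sT,1/s)\ge\sqrt T/2$. Also $\Phi=\varphi_r\le CL^Dr^{-D-1}$. This proves the stated bound on $r$, and we choose $T_0$ so that $r\le1/8$.

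Partition $\Theta$ into cubic cells of side $1/\lceil L\sqrt D/r\rceil$. Their diameter lies in $[\frac r{2L},\frac rL]$. Let $z_\Gamma^+$ and $z_\Gamma^-$ be opposite corners of the cell $\Gamma$. We use the following standard volume bounds:

- For $s\le r$, a set $A$ meets at most $CN_{s/4L}(A)$ cells.
- $N_{r/4L}(A)$ is at most $C$ times the number of cells that $A$ meets.
- $N_{\rho/4}(A)\le CN_\rho(A)$, and $N_{\rho/4}(A)\le C$ if $A$ lies in a ball of radius $\rho$.

**Step 1: a flow.** Let $T_c\ge1$ be the number of occurrences of an observed context $c$. Build a network with the following edges:

- from the source to each context $c$, with capacity $T_c$;
- from $c$ to each cell containing an action of gap at most $r$ in $c$, with infinite capacity;
- from each cell to the sink, with capacity $r^{-2}$.

Take a finite cut, and let $S$ be the set of rounds whose context is on the source side. The cut has value at least $T-|S|+r^{-2}N_{r/4L}(\Theta_r(S))/C_1\ge\Phi/(C_1r)$, for some $C_1\ge1$. By the max-flow min-cut theorem, there is a flow $(x_{c\Gamma})$ with
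$$\sum_\Gamma x_{c\Gamma}\le T_c,\qquad\sum_cx_{c\Gamma}\le r^{-2},\qquad\sum_{c,\Gamma}x_{c\Gamma}=F:=\frac\Phi{C_1r}.$$

**Step 2: a prior.** Independently for each observed $c$, let $\omega_c=(\Gamma,\pm)$ with probability $x_{c\Gamma}/(4T_c)$ for each cell and sign, and let $\omega_c=0$ otherwise. Then $\mathbb P(\omega_c=0)\ge\frac12$. If $\omega_c=(\Gamma,\pm)$, put $z=z^\pm_\Gamma$ and
$$m^\omega(\theta,c)=\max\{m(\theta,c),\ m^\star(c)+r-L\|\theta-z\|\}.$$
All other contexts are unchanged. The function $m^\omega$ is $L$-Lipschitz, with values in $[\frac14,\frac78]$.

Since $m$ is $L/2$-Lipschitz, $m(\theta,c)\ge m^\star(c)-\frac32r-\frac L2\|\theta-z\|$. So $0\le m^\omega-m\le3r$, and the difference vanishes when $\|\theta-z\|\ge5r/L$. The perturbed gaps are
$$\Delta^\pm(\theta)=\min\{\Delta(\theta,c)+r,\ L\|\theta-z_\Gamma^\pm\|\},\qquad\text{so that}\qquad\Delta^++\Delta^-\ge r/2.\tag{5}$$

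**Step 3: capacity of the perturbed instances.** For a scale $s\ge r$, an action with gap at most $s$ under $m^\omega$ has gap at most $s'=\min(4s,1)$ under $m$. Hence $\varphi_s(m^\omega)\le C\varphi_{s'}(m)\le C\Phi$.

For $s<r$, start from the set $S$ attaining $\varphi_s(m)$. By (5), the actions with gap at most $s$ in a perturbed context $c$ lie in a ball of radius $s/L$. We may delete the rounds of $c$ from $S$, at cost at most $sT_c$, or keep them, at cost at most $C/s$. The cheaper option costs at most $\min(rT_c,\sqrt{CT})\le C\min(rT_c,\Phi)$. Therefore
$$\Phi(m^\omega)\le C(\Phi+V),\qquad V=\sum_{c:\,\omega_c\ne0}\min(rT_c,\Phi).$$
Since $\mathbb EV\le rF/2\le\Phi/2$, the event $G=\{V\le8\Phi\}$ has probability at least $15/16$.

Let $\bar R$ be the largest expected regret over the instances $m^\omega$ with $V\le9\Phi$. These instances satisfy the first two conclusions of the theorem. It remains to show $\bar R\ge\Phi/C$, and we may assume $\bar R\le\Phi$.

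**Step 4: few cells are well explored.** Let $s=2^{-k}r$, with the integer $k$ chosen below. Call a cell *heavy* if it receives at least $s^{-2}$ plays in total, over all contexts.

Compute gaps under $m^\omega$, and let $S$ attain $\varphi_s(m^\omega)$. If a heavy cell does not meet $\Theta_s(S)$, then each of its plays lies outside $S$ or has gap above $s$. So the number of heavy cells is at most
$$CN_{s/4L}(\Theta_s(S))+s^2\big(T-|S|+R_T/s\big)\le Cs\big(\Phi(m^\omega)+R_T\big).$$

Call $\Gamma$ *explored* if a heavy cell lies within distance $5r/L$ of it. The number $K$ of explored cells then satisfies $\mathbb E[K\mathbb 1_G]\le Cs\Phi$. Fix $k$, depending only on $D$, so that this is at most $r^2F/16$.

Let $U_\Gamma=G\cap\{\Gamma\text{ is not explored}\}$ and $p_{c\Gamma}=\mathbb P(U_\Gamma\mid\omega_c=0)$. Then $p_{c\Gamma}^2\ge2p_{c\Gamma}-1\ge1-4(1-\mathbb P(U_\Gamma))$. Consequently,
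$$\sum_{c,\Gamma}x_{c\Gamma}\,p_{c\Gamma}^2\ge F-4\Big(\frac F{16}+r^{-2}\mathbb E[K\mathbb 1_G]\Big)\ge\frac F2.\tag{6}$$

**Step 5: change of measure.** Fix $(c,\Gamma)$ with $x_{c\Gamma}>0$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the joint laws of $(\omega_{c'})_{c'\ne c}$ and the history, given $\omega_c=0$ and $\omega_c=(\Gamma,\pm)$ respectively. Let $V_{-c}$ be $V$ without the term of $c$, and define
$$E^\pm=\Big\{V_{-c}\le8\Phi,\ \ \Gamma\text{ is not explored},\ \ \sum_{t:\,c_t=c}\Delta^\pm(\theta_t)\ge\frac{rT_c}4\Big\}.$$
By (5), $\mathbb P_0(E^+)+\mathbb P_0(E^-)\ge p_{c\Gamma}$.

The ratio $d\mathbb P_0/d\mathbb P_\pm$ has one Bernoulli factor for each play within distance $5r/L$ of $\Gamma$. Under $\mathbb P_\pm$, each factor has conditional second moment at most $1+83r^2$. On $E^\pm$ there are at most $\lfloor Cs^{-2}\rfloor$ factors. The product truncated after that many factors has second moment at most $C_2:=\exp(83C4^k)$, and it equals the ratio on $E^\pm$. By Cauchy–Schwarz, $\mathbb P_0(E^\pm)^2\le C_2\mathbb P_\pm(E^\pm)$. Hence
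$$\mathbb P_+(E^+)+\mathbb P_-(E^-)\ge p_{c\Gamma}^2/(2C_2).$$

On $E^\pm$ we have $V\le9\Phi$. Splitting the regret by context and using (6),
$$\bar R\ge\mathbb E\big[R_T\mathbb 1\{V\le9\Phi\}\big]\ge\sum_{c,\Gamma}\frac{x_{c\Gamma}}{4T_c}\cdot\frac{rT_c}4\cdot\frac{p_{c\Gamma}^2}{2C_2}\ge\frac{\Phi}{64C_1C_2}.\qquad\square$$

## C Proof of the performative bound (Theorem 3)

Let $\mathcal G=\{0,T^{-3},\dots,1\}^D$. Since $m$ is $(L_\theta+\epsilon L_z)$-Lipschitz, each context has a grid point with gap at most $1/T$. Let $\bar H=O(\log T)$ bound the value of $H$ in Lemma 1 for all $a\ge1/T$, and put $\kappa=1/(168\bar H)$. Modify Algorithm 1 as follows.

- An arm at level $j$ covers the ball of radius $\rho_j=\kappa r_j/L$ around it.
- In step 2, an arm receives the query $q=1-\ell_{c_t}(\cdot,\theta)$ for each $\theta\in\mathcal G$ that it covers. The target is $m(\theta,c_t)$.
- At the first "yes", the corresponding $\theta$ is deployed. The play and the sample $Z_t$ are credited to the arm.

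The samples of a level-$j$ tester were drawn within distance $\rho_{j-1}+\rho_j=3\rho_j$ of any queried $\theta$. By Assumption 2, $|P_iq-m(\theta,c_t)|\le3L\rho_j\le\gamma$. As in Appendix A, the samples are independent given $\mathcal H$. Lemma 1 now applies with $Q=3T^2|\mathcal G|$, so $\Lambda=O(D\log T)$, and $\beta=\lceil CD^4\log^8T\rceil$ suffices for $\mathbb P(\mathcal E)\ge1-1/T$.

On $\mathcal E$, the best grid point receives a "yes" as soon as $b$ is below its value. So step 2 stops at some $b\ge m^\star(c_t)-2/T$. A play at level $j$ thus has gap at most $\frac34r_j+\frac2T\le r_j$.

The arms of $\mathcal A_j$ are $\rho_j/2$-separated. Those with a level-$j$ play in $S$ lie within $\rho_j$ of $\Theta_{r_j}(S)$, hence within $r_j/(2L)$ of a maximal $r_j/(4L)$-packing of that set. By volume, (4) holds with the packing number multiplied by $(1+2/\kappa)^D$. Summing as before gives
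$$R_T\le C\beta\log(T)(1+2/\kappa)^D\Phi\le(C\log T)^{D+9}\Phi.\qquad\square$$

## D Proofs of auxiliary results

### D.1 The guarded tester and proof of Lemma 1

Let $\nu_h=2^{-h}$. By minimality of $H$, we have $\nu_h>\gamma$ for $h<H$, and $\gamma/2<\nu_H\le\gamma$. Each sample $i\in I_h$ carries a weight $w_i$, initially 1, which is clipped to $[1-\nu_h,1+\nu_h]$ after every change. Put
$$A_h(q)=\frac1n\sum_{i\in I_h}w_iq(X_i).$$
A *coin with score $s$* shows heads with probability $(1+e^{-\Lambda s/\gamma})^{-1}$. The tester treats a query $(q,y)$ as follows.

1. For each *link* $h<H$ and each $\sigma=\pm1$, toss a coin with score $\sigma(A_h(q)-A_{h+1}(q))-6\gamma$. On heads, subtract $\sigma\gamma q(X_i)$ from $w_i$ for $i\in I_h$, add $\sigma\gamma q(X_i)/4$ to $w_i$ for $i\in I_{h+1}$, and restart this pass.
2. After a pass without heads, toss a coin with score $A_1(q)-y$. Answer "yes" on heads and "no" on tails.

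If link $h$ reaches $u_h=\lceil2H\nu_h^2/\gamma^2\rceil\le3H\nu_h^2/\gamma^2$ heads, the tester *breaks down* and answers "no" from then on. In all cases it tosses at most $(2H+1)(Q+H/\gamma^2)$ coins.

Condition on the analyst's randomness. Let $\tau$ be the sequence of all coin outcomes, and let $p(\tau\mid x)>0$ be its probability given the data $x$. The sequence $\tau$ determines the queries. Given $\tau$, each $w_i$ depends on $x_i$ alone.

**Step 1: stability.** Let $x$ and $x'$ differ in one coordinate $i\in I_h$, and set $\lambda=1+2\Lambda/\nu_h\le3\Lambda/\nu_h$. We claim that
$$\sum_\tau p(\tau\mid x)^{1-\lambda}p(\tau\mid x')^\lambda\le e.\tag{7}$$

The change affects only the coins of links $h-1$ and $h$, and the answer coins if $h=1$. It moves their log-odds by at most $\eta=2\Lambda/(n\gamma)$. These coins show heads at most $U=\nu_h^2(15H/\gamma^2+4k)$ times. The lower bound on $n$ gives $\lambda\eta\le\frac12$ and $\lambda^2\eta^2U\le1$.

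Consider one affected coin, with outcome $o\in\{0,1\}$. Let its log-odds be $\xi$ under $x$ and $\xi+g$ under $x'$. Put $f(\xi)=\log(1+e^\xi)$ and $\pi=f'(\xi)$. Then $\pi v\le f(\xi+v)-f(\xi)\le\pi(e^v-1)$ for all $v$. Therefore
$$\begin{aligned}\log\mathbb E_x\Big[\Big(\frac{p(o\mid x')}{p(o\mid x)}\Big)^\lambda e^{-\lambda^2\eta^2o}\Big]&=f(\xi+\lambda g-\lambda^2\eta^2)-f(\xi)-\lambda\big(f(\xi+g)-f(\xi)\big)\\&\le\pi\big(e^{\lambda g-\lambda^2g^2}-1-\lambda g\big)\le0,\end{aligned}$$
because $e^{v-v^2}\le1+v$ for $|v|\le\frac12$. The running product of the bracketed factors is thus a supermartingale. There are at most $U$ heads, so (7) follows.

**Step 2: accurate weights exist.** For $i\in I_h$, define
$$W_i=\frac{p(\tau\mid X_{<i})}{p(\tau\mid X_{\le i})},$$
where the remaining samples are integrated out. Let $v_i$ be $W_i$ clipped to $[1-\nu_h,1+\nu_h]$.

Let $X'$ be $X$ with its $i$-th coordinate resampled. For fixed $\tau$, the numerator and denominator of $W_i$ are the conditional expectations of $p(\tau\mid X')$ and $p(\tau\mid X)$ given $X_{\le i}$. The map $(u,v)\mapsto u^{1-\lambda}v^\lambda$ is jointly convex. Jensen's inequality and (7), used in both directions, give $\mathbb EW_i^\lambda\le e$ and $\mathbb EW_i^{1-\lambda}\le e$. Since
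$$|W_i-v_i|\le(1+\nu_h)^{1-\lambda}W_i^\lambda+(1-\nu_h)^{\lambda-1}W_i^{1-\lambda},$$
we get $\mathbb E|W_i-v_i|\le2e^{1-\Lambda}$.

By Bayes' rule, given $(\tau,X_{<i})$, the sample $X_i$ has density $1/W_i$ with respect to $P_i$. So every query $q$ determined by $\tau$ satisfies $\mathbb E[W_iq(X_i)\mid\tau,X_{<i}]=P_iq$. Hence
$$\big|\mathbb E[v_iq(X_i)\mid\tau,X_{<i}]-P_iq\big|\le\zeta_i:=\mathbb E\big[|W_i-v_i|\mid\tau,X_{<i}\big].$$
By Markov's inequality, the $\zeta_i$ average at most $\gamma/2$ on every block, except with probability $11He^{-\Lambda}/\gamma$.

Let $V_h(q)=\frac1n\sum_{i\in I_h}v_iq(X_i)$. Conditionally on $\tau$, apply the Azuma–Hoeffding inequality to its terms, which lie in $[0,\frac32]$. For each block and query, $V_h(q)$ deviates from the average conditional mean by more than $\gamma/2$ with probability at most $2e^{-2n\gamma^2/9}\le2e^{-\Lambda}$. Outside these events,
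$$|V_h(q)-\mu(q)|\le2\gamma\quad\text{for all blocks and all queries}.\tag{8}$$

**Step 3: accuracy.** Call a toss *faulty* if it shows heads with score below $-\gamma$, or tails with score above $\gamma$. Each toss is faulty with probability at most $e^{-\Lambda}$. By the choice of $\Lambda$, with probability at least $1-\delta$ no toss is faulty and (8) holds. We work on this event.

Consider the potential
$$\Psi=\sum_h\frac1{n\nu_h^2}\sum_{i\in I_h}(w_i-v_i)^2,$$
which starts at a value at most $H$. Heads on link $h$ implies $\sigma(A_h-A_{h+1})\ge5\gamma$, while (8) gives $|V_h-V_{h+1}|\le4\gamma$. Clipping cannot increase $\Psi$. So the update changes $\Psi$ by at most
$$\nu_h^{-2}\Big(-2\gamma\sigma(A_h-A_{h+1})+2\gamma\sigma(V_h-V_{h+1})+\tfrac54\gamma^2\Big)\le-\frac{3\gamma^2}{4\nu_h^2}.$$
Link $h$ therefore shows at most $\frac43H\nu_h^2/\gamma^2<u_h$ heads, and the tester never breaks down.

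After a pass without heads, $|A_h-A_{h+1}|\le7\gamma$ for all $h<H$. Also $|A_H-\mu(q)|\le2\nu_H+2\gamma\le4\gamma$. The answer coin adds an error of at most $\gamma$. The total error is at most $7\gamma(H-1)+5\gamma\le a$. □

### D.2 Proof of Lemma 2

Let $f_i=dP_i/dP$ and $S_i=\sum_{l\le i}(f_l-1)$. Given the past, $f_i(x)$ has mean 1 for $P$-almost every $x$, and $\int(f_i-1)^2dP$ has mean at most $B$.

Let $g(s)=\sqrt{nB+s^2}$, so that $|g'|\le1$ and $0\le g''\le(nB)^{-1/2}$. The increments of $\int g(S_i)\,dP$ are bounded in absolute value by $\int|f_i-1|\,dP\le2$. By Taylor's formula, their conditional means are at most $\frac12\sqrt{B/n}$. The Azuma–Hoeffding inequality gives, with probability at least $1-e^{-\Lambda}$,
$$\int|S_n|\,dP\le\int g(S_n)\,dP\le\tfrac32\sqrt{nB}+\sqrt{8n\Lambda}\le4\sqrt{n(B+\Lambda)}.$$
Finally, $\sum_i(P_iq-Pq)=\int qS_n\,dP$. □

### D.3 Proof of Proposition 1

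**(a)** We recall CL-Zooming for $D=1$. An arm $x$ played $N$ times has radius $r(x)=\min\{1,\sqrt{8\log T/N}\}$, and it covers $\theta$ if $L|\theta-x|<r(x)$. If some action is uncovered, the algorithm activates and plays the nearest point of the grid of mesh $1/\lceil\sqrt T\rceil$. Otherwise it plays an arm maximizing the index, which is the empirical mean in context $c_t$ plus $2r(x)$.

Let $T$ be large. Put $L=\frac14$, $K=\lceil\sqrt T\rceil$, $\eta=\frac1{100}$, $N_0=\lceil8\eta^{-2}\log T\rceil$ and $N_1=\lceil N_0/5\rceil$. Let the $Z_t$ be independent and uniform on $[K]$. The contexts are all functions $c:[0,1]\times[K]\to[0,1]$ whose mean over $Z$ is $L$-Lipschitz, and $M_t(c)=c(\theta_t,Z_t)$.

Let $x_0$ be the first arm played. The adversary will let it be played at most $N_0+N_1$ times. Hence $r(x_0)\ge0.9\eta$ throughout, and every other arm $x$ satisfies $L|x-x_0|\ge0.8\eta$.

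Call a round *calm* if all actions are covered and every arm has at least $N_0$ plays. The adversary can tell this from the past actions. During a first phase, it presents the constant context $\frac12$ in every round that is not calm. The algorithm then plays an arm with fewer than $N_0$ plays, so there are $O(\sqrt T\log T)$ such rounds.

In successive calm rounds, for $z=1,2,\dots$, it presents
$$c(\theta,Z)=\tfrac12+s|\theta-x_0|+\tfrac14\mathbb 1\{\theta=x_0\}\big(\mathbb 1\{Z=z\}-\tfrac1K\big).$$
The largest index among the arms other than $x_0$ is continuous in $s$ and known to the adversary. It is at most $\frac12+1.2\eta$ for $s=-L$. It is at least $\frac12+\frac L2-\eta$ for $s=L$, since the endpoint farthest from $x_0$ is covered. The adversary picks $s\in[-L,L]$ to make it equal to $\frac12+2r(x_0)$. Then $x_0$ is played exactly when $z$ occurs among its samples.

With probability $1-o(1)$, the first $N_0$ samples of $x_0$ are distinct. Within $K$ calm rounds, the adversary then finds a set $W$ of $N_1$ values occurring among the samples of $x_0$, and the first phase ends. At least one sixth of these $N_0+N_1$ samples lie in $W$. From then on the adversary presents
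$$c(x_0,Z)=\frac{1+\eta}2\cdot\frac{\mathbb 1\{Z\notin W\}}{1-N_1/K},\qquad c(\theta,Z)=\tfrac12+\big(\tfrac\eta2-L|\theta-x_0|\big)_+\quad(\theta\ne x_0).$$
The index of $x_0$ is below $0.45$, and every other index exceeds $\frac12$. So $x_0$ is never played again, and each of the remaining $T-o(T)$ rounds costs $\eta/2$.

**(b)** Let the $Z_t$ be independent and uniform on $[2T]$. One context has reward $Z_t/(2T)$, so the adversary can take $Y_t=Z_t$. The other contexts are pairs $(u,W)$ with $u\in[T]$, $W\subseteq[2T]$ and $|W|\le T$. Their rewards are
$$M_t(u,W)=\tfrac12+\sigma_{u,W}(\theta_t-\tfrac12)\mathbb 1\{Z_t\notin W\},$$
where the $\sigma_{u,W}$ are independent uniform signs. The adversary presents $c_t=(t,\{Z_1,\dots,Z_{t-1}\})$. Given $Z_{<t}$, the learner's observations do not involve $\sigma_{c_t}$. Its expected reward is therefore $\frac12$, while $m^\star(c_t)\ge\frac34$. Some choice of the signs thus gives $\mathbb ER_T\ge T/4$. □

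### D.4 Details of Example 1

The context $1/T$ gives $\Theta_r([T])=\Theta$ for all $r\ge1/T$. Taking $r=T^{-1/(D+2)}$ forces $\alpha\ge r^{d-D}$. Hence $\alpha^{1/(d+2)}T^{(d+1)/(d+2)}\ge rT=T^{(D+1)/(D+2)}$.

Now let $r_*=T^{-1/(D+3)}$. We bound $\varphi_r$ in three ranges.

- For $r\ge r_*$, the choice $S=[T]$ gives $\varphi_r\le C_Dr^{-D-1}$.
- For $r\le T^{-1/2}$, the choice $S=\emptyset$ gives $\varphi_r\le\sqrt T$.
- In between, take $S=\{t:c_t\ge u\}$ with $u=(r^2T)^{-1/(D+1)}$. Then $\Theta_r(S)$ lies in a ball of radius $4\sqrt Dr/u$, so $\varphi_r\le ruT+C_Du^{-D}/r\le C_Dr^{\frac{D-1}{D+1}}T^{\frac D{D+1}}$.

All three bounds are at most $C_DT^{(D+1)/(D+3)}$.

Conversely, take a dyadic $r$ within a factor 2 of $r_*$. If $S$ contains a round with $c_t\le r$, then $\Theta_r(S)=\Theta$. Otherwise $T-|S|\ge\lfloor rT\rfloor$. Hence $\varphi_r\ge\min(r^{-D-1},r\lfloor rT\rfloor)\ge T^{(D+1)/(D+3)}/C_D$. □
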